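# Refitting on Hallucinated Labels: The Exact Oracle Cost of Conservative Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative offline policy evaluation (COPE) asks for a tight lower confidence bound on a policy's return, computed from data that other agents collected. Existing model-based guarantees need either pointwise error bars on the dynamics, which can be uninformative even for one ReLU neuron, or a search for the worst plausible model, which is not a supervised learning problem. We determine what supervised learning alone can achieve.

Our method, ReHaL, refits the model by least squares to artificial labels on simulated trajectories. It is valid for every finite class containing the true dynamics and for every data distribution. With $n$ transitions, horizon $T$, coverage coefficient $C$, log class size $D$ and $Q$ refits, its bound is within order

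$$\sqrt{CT/n}+CTD^2/(n\log Q)$$

of the true return. Given a planner, it also learns a certified policy that competes with every covered policy, with the first term replaced by $\sqrt{CTD/n}$. We prove matching lower bounds for all algorithms that access the class by minimizing convex losses. Pessimism therefore reduces to regression in polynomial time, at an unavoidable price: the sample size grows quadratically in $D$, up to logarithms, rather than linearly.

## 1 Introduction

Before a controller is allowed to act on a robot or a patient, one wants evidence that it will perform well. Often the only evidence is a log of transitions produced by someone else. The usual practice is to fit a neural network to the log and simulate the controller in it. The simulation may visit places where the network was never tested, so its result can be far too optimistic.

Rothfuss et al. (2023) formulate this problem as COPE and propose HAMBO, in which an adversary steers each simulated transition within pointwise confidence intervals. Their tightness bound is exponential in the horizon, and their consistency theorem covers kernels with polylogarithmic information gain. For neural networks, the required calibration is assumed rather than proved. For general classes, one can instead minimize the return over all models that fit the data (Uehara and Sun, 2022). This is statistically sound, but it presupposes a solver for a nonconvex problem that involves the whole closed loop. Can one obtain guarantees for a general class using only the ability to *fit* it?

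We answer this with *Refitting on Hallucinated Labels* (ReHaL). It attaches random labels to simulated transitions, and refits the model to them while keeping it close to the original fit on the logged inputs. If the true dynamics differ substantially from the fit along the simulation, some refit must differ too. These refits form an ensemble whose disagreement provably detects model error.

We show that ReHaL is valid without any coverage assumption and tight when coverage holds (Theorem 3.3). We extend it to offline policy learning (Theorem 3.4). Our central result is that the trade-off between samples and refits is optimal, up to constants, simultaneously in $n,T,C,D$ and $Q$ (Theorem 4.1 and Corollary 4.2). To our knowledge, neither a regression-based guarantee for general dynamics classes nor this quadratic barrier was previously known.

## 2 Problem Setting

We consider an MDP with horizon $T$ and state $s_t\in\mathbb R^d$. The state also carries a discrete tag $o_t$, such as a clock or task identifier, which is updated from $(o_t,a_t)$ by a known rule. Writing $x_t=(o_t,s_t,a_t)$, the dynamics are

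$$s_{t+1}=f(x_t)+\epsilon_t,\qquad t=0,\dots,T-1,$$

with $f$ unknown. The initial distribution and the rewards $r(x_t,s_{t+1})\ge0$ are known, and the total reward $R$ is at most 1. Policies may be randomized and history-dependent. We write $J(\pi)$ for the expected return and $\rho^\pi$ for the average of the laws of $x_0,\dots,x_{T-1}$. No continuity of $f$, $r$ or $\pi$ is needed.

**Assumption 2.1 (Model class).** $f$ lies in a finite class $\mathcal F$, and $|g(x)-g'(x)|\le B$ for all $g,g'\in\mathcal F$ and all $x$.

Here $|\cdot|$ is the Euclidean norm. A network architecture with $P$ weights stored in $b$ bits each has $\log|\mathcal F|\le bP$.

**Assumption 2.2 (Noise).** Given $x$, the noise has a known positive density $p(\cdot\mid x)$ whose score $\psi=-\nabla_\epsilon\log p$ is 1-Lipschitz in $\epsilon$. Moreover, $\mathbb E[e^{\langle u,\epsilon\rangle}\mid x]\le e^{\sigma^2|u|^2/2}$ for all $u$.

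The constant 1 fixes the unit of length. State-dependent Gaussian noise with covariance between $I$ and $\sigma^2I$ is an example. By enlarging constants, we take $B\ge\sigma\ge1$.

The data are $2n\ge4$ independent transitions $(x_i,s_i')$, where $x_i$ has an arbitrary unknown law $\mu$. Keeping one uniformly chosen transition from each of $2n$ independent trajectories gives such data. Let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. We use two coverage coefficients:

$$C_\infty(\pi)=\|d\rho^\pi/d\mu\|_\infty,\qquad C_{\mathcal F}(\pi)=\inf\{C\ge1:\ \|g-g'\|_{\rho^\pi}^2\le C\|g-g'\|_\mu^2\ \ \forall g,g'\in\mathcal F\}.$$

We have $C_{\mathcal F}\le C_\infty$, and $C_{\mathcal F}$ can be finite when $\pi$ leaves the support of the data. Our algorithms know neither coefficient.

**Definition 2.3 (COPE).** An estimate $\tilde J$ for a policy $\pi_e$ is *valid* at level $\delta$ if $\mathbb P(\tilde J\le J(\pi_e))\ge1-\delta$ for every $f\in\mathcal F$ and every $\mu$. Its *gap* is $J(\pi_e)-\tilde J$.

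**Definition 2.4 (Oracles).** A *regression oracle* takes finitely many inputs, real vector labels and nonnegative weights, and returns a weighted least-squares fit in $\mathcal F$. A *convex-loss oracle* takes any convex function of the predictions at finitely many inputs, and returns a minimizer in $\mathcal F$.

Our algorithms use the first oracle. Our lower bounds allow the second.

## 3 COPE via Hallucinated Labels

We first explain why pointwise error bars cannot serve general classes. A model is *calibrated* if, for every $f\in\mathcal F$, its intervals contain $f$ everywhere with probability at least $1-\delta$.

**Proposition 3.1 (Calibration is too demanding).** For every $k$ there is a problem with $T=1$, actions in $\{\pm1\}^k$, on-policy data, and a class of $2^k+1$ single ReLU neurons, on which HAMBO with any calibrated model has expected gap at least $1/3-\delta-2ne^{-k/8}$.

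### 3.1 The ReHaL Framework

Let $\hat f$ be the least-squares fit to the first half of the data. We index the second half by $i=1,\dots,n$. For a sufficiently large absolute constant $c_0$, set

$$D=c_0\log(|\mathcal F|nTB\Omega/\delta),\qquad \beta=40B^2D,\qquad m=\lceil c_0n^2T^2B^4D\rceil,$$

where $\Omega=1$ until Section 3.2. A parameter $q\in[1,D/2]$ sets the computational budget.

We describe models by their differences from the fit. Let $\mathcal H=\mathcal F-\hat f$ and $h^\star=f-\hat f$, and write

$$\langle w,h\rangle_{\mathcal D}=\sum_{i\le n}\langle w_i,h(x_i)\rangle,\qquad \|h\|_{\mathcal D}^2=\sum_{i\le n}|h(x_i)|^2,\qquad N(h)=\|h\|_{\mathcal D}^2+\beta.$$

We use $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for a rollout in the model $\hat f$, and $\bar{\mathbb E}$ for the average over $m$ independent rollouts. With $\psi_t$ the score of the simulated noise at step $t$, put

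$$A_h=\sum_t|h(x_t)|^2,\qquad S_h=\sum_t\langle h(x_t),\psi_t\rangle.$$

The subscript $\star$ stands for $h^\star$. Our starting point is the expansion

$$\big|J(\pi)-\hat{\mathbb E}[R]-\hat{\mathbb E}[RS_\star]\big|\le\tfrac12\hat{\mathbb E}[A_\star],\tag{1}$$

proved in Lemma B.1. The term $\hat{\mathbb E}[RS_h]$ is linear in $h$, so regression can optimize it. The remainder is the difficulty, because bounding it means *maximizing* a squared error over plausible models.

**Probing the model.** Give the rollouts weights $W_j\in[0,1]$ and fix a level $\kappa>0$. Call $h$ a *witness* if

$$\bar{\mathbb E}[WA_h]>\kappa N(h).$$

A witness disagrees with $\hat f$ on the rollouts more than its disagreement on the data accounts for. To look for one, draw standard Gaussian vectors $\xi_{jt}$, define $Z_h=\sum_{j,t}\sqrt{W_j/m}\,\langle\xi_{jt},h(x_{jt})\rangle$, and solve

$$\min_{h\in\mathcal H}\ \|h\|_{\mathcal D}^2+\tfrac1T\bar{\mathbb E}[WA_h]-\gamma Z_h,\qquad \gamma=\sqrt{2\beta/(\kappa D)}.\tag{2}$$

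After completing squares, this is one regression with random labels on the rollouts. A *probe* solves (2) for $\lceil4De^q\rceil$ independent draws.

**Lemma 3.2 (Probes detect model error).** With probability at least $1-\delta/4$, every probe in our algorithms that finds no witness satisfies

$$\bar{\mathbb E}[WA_\star]\le U_\kappa:=8\kappa\beta D/q.$$

**From probes to a lower bound.** Whenever a probe finds a witness, ReHaL downweights the rollouts on which that witness disagrees most with $\hat f$. Discarded weight earns no reward. When no further witness is found, Lemma 3.2 controls the remainder in (1). The linear term is then estimated by a weighted sum of held-out residuals, with weights also computed by regression calls. Algorithm 1 gives the details.

For a coverage level $C$, define

$$\mathcal E(C)=\frac{B^2CTD^2}{qn}.$$

The symbol $\lesssim$ hides only absolute constants.

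**Theorem 3.3 (Validity and tightness).** Algorithm 1 makes $e^q\operatorname{poly}(n,T,B,D)$ regression calls. For every $f\in\mathcal F$ and every $\mu$, with probability at least $1-\delta$, we have $\tilde J\le J(\pi_e)$ and

$$J(\pi_e)-\tilde J\lesssim\sigma\sqrt{\frac{CT\log(4/\delta)}{n}}+\mathcal E(C)\qquad\text{for }C=C_\infty(\pi_e),\tag{3}$$

$$J(\pi_e)-\tilde J\lesssim B\sqrt{\frac{CTD}{n}}+\mathcal E(C)\qquad\text{for }C=C_{\mathcal F}(\pi_e).\tag{4}$$

With $q=1$, the algorithm runs in polynomial time given the oracle and the ability to simulate and evaluate the known quantities. The leading term in (3) does not depend on the model class. In the example of Proposition 3.1, the gap is $\tilde O(n^{-1/2}+k^2/n)$.

### 3.2 ReHaL for Offline Reinforcement Learning

To optimize the policy, we must at least be able to plan in a known model. We assume an entropy-regularized planner, defined in Appendix A, with a Markov reference policy $\pi_0$. For $\Omega\ge1$, let $\Pi_\Omega$ contain all policies whose action distribution is within KL divergence $\Omega$ of $\pi_0$ at every history. For a finite action set $\mathcal A$, uniform $\pi_0$ and $\Omega\ge\log|\mathcal A|$, this includes every policy.

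Algorithm 2 plans in the fixed model $\hat f$, probes the resulting policy, and adds the disagreement of each witness as a reward penalty.

**Theorem 3.4 (Certified policy learning).** Algorithm 2 makes $e^q\operatorname{poly}(n,T,B,D,\Omega)$ regression and planning calls, and returns a pair $(\hat\pi,\tilde J)$. With probability at least $1-\delta$, we have $\tilde J\le J(\hat\pi)$ and, simultaneously for all $\pi\in\Pi_\Omega$,

$$J(\pi)-\tilde J\lesssim B\sqrt{\frac{C_{\mathcal F}(\pi)TD}{n}}+\mathcal E(C_{\mathcal F}(\pi)).$$

Only the comparator $\pi$ has to be covered. The size of the ensemble does not enter the bound.

## 4 The Price of Oracle Efficiency

The term $\mathcal E$ contains $D^2$, where a purely statistical analysis would give $D$. We now show that this is necessary.

An algorithm receives the data, the known parts of the MDP, and a bound $D_0\ge\log|\mathcal F|$. It accesses $\mathcal F$ only through $Q$ adaptive calls to a convex-loss oracle, each of which returns an entire function. Its other computation is unrestricted. An *instance* is a problem from Section 2 with $d=1$, two actions, standard Gaussian noise, $B=2$ and $\log|\mathcal F|\le D_0$, together with an oracle for it.

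**Theorem 4.1 (Oracle lower bound).** There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $T\ge1$, $C\ge6$ and $2\le Q\le e^{cD_0}$, and put

$$\theta_0=\min\Big\{\frac{CTD_0^2}{n\log Q},\ \frac1{\log n}\Big\}.$$

(a) Suppose an algorithm is valid at level $0.1$ on all instances. Then on some instance with $C_\infty(\pi_e)\le C$, with probability at least $3/4$,

$$J(\pi_e)-\tilde J\ge c\big(\min\{1,\sqrt{CT/n}\}+\theta_0\big).$$

(b) For every algorithm that outputs a policy $\hat\pi$, there are an instance and a policy $\pi$ with $C_\infty(\pi)\le C$ such that

$$\mathbb E\big(J(\pi)-J(\hat\pi)\big)_+\ge c\big(\min\{1,\sqrt{CTD_0/n}\}+\theta_0\big).$$

The proof hides the true model among $e^{D_0}$ harmless decoys. Although the true model is much larger than the decoys away from the data, some decoy does at least as well on every convex loss that the algorithm submits.

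**Corollary 4.2 (The exact trade-off).** Let $c'$ be a large absolute constant. Suppose $C\ge6$, $(nT)^{c'}\le Q\le e^{cD_0}$ and $CTD_0^2/(n\log Q)\le1/\log n$. At coverage $C_\infty\le C$, the optimal worst-case gap in (a) and the optimal worst-case loss in (b) are, up to absolute constants,

$$\sqrt{\frac{CT}{n}}+\frac{CTD_0^2}{n\log Q}\qquad\text{and}\qquad\sqrt{\frac{CTD_0}{n}}+\frac{CTD_0^2}{n\log Q}.$$

With exponentially many calls, the second term is of order $CTD_0/n$. With polynomially many, it is larger by a factor of order $D_0/\log n$.

## 5 Related Work

**Pointwise pessimism.** MOPO (Yu et al., 2020), MOReL (Kidambi et al., 2020) and HAMBO (Rothfuss et al., 2023) rely on a pointwise measure of model error, which they approximate by ensembles when using neural networks. We borrow the reward penalty from MOPO and termination of rollouts from MOReL. Proposition 3.1 adapts the familiar construction of a neuron active on an exponentially small set (e.g., Dong et al., 2021). Using transition noise to avoid exponential dependence on the horizon follows Kakade et al. (2020).

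**General model classes.** Uehara and Sun (2022) obtain $\sqrt{CD/n}$ rates by optimizing over a version space. Wang et al. (2024) sharpen this to bounds that are horizon-free in the number of trajectories. Their results allow more general transition laws and have no factor $B$, but they assume that the adversarial optimization can be solved. Theorem 4.1 shows that polynomially many convex-loss fits cannot reproduce their dependence on the class size. The square-root terms in our lower bound are standard (cf. Rashidinejad et al., 2021); the new term is $\theta_0$.

**Debiased evaluation.** Our residual correction adapts the augmented minimax linear estimator of Hirshberg and Wager (2021). Li and Jiang (2026) give computable evaluation bounds whose leading term is free of class complexity. They require a class containing the policy's action-value function and an optimization oracle over that class. If it is built from a dynamics class, this oracle again optimizes through the closed loop.

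**Learning under distribution shift.** Goldwasser et al. (2020) refit binary classifiers on artificially labeled test inputs and reject where the refits disagree. This is the closest antecedent of our witnesses. Kalai and Kanade (2021) treat regression, and note that they can implement the required loss maximization efficiently only for linear models. Lemma 3.2 supplies an approximate substitute for general classes. Fitting random labels goes back to Rademacher penalization (Koltchinskii, 2001) and underlies wild refitting (Wainwright, 2025). Our downweighting rule is the filter from robust statistics (Diakonikolas et al., 2016), and Algorithm 2 uses the switching idea of Polyak (1967).

**Oracle lower bounds.** Hazan and Koren (2016) prove limits on optimization oracles in online learning. Our factor $D/\log Q$ is analogous to the loss incurred in approximating the squared diameter of a convex body from queries (Brieden et al., 2001). In our setting the algorithm also sees data from the hidden model, and the scale of the decoys is set by the sample size.

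## 6 Conclusion

Conservative evaluation with a general dynamics class reduces to least squares, and offline policy learning reduces to least squares and planning. We determined the optimal trade-off between samples and calls for both problems. A useful ensemble need not be calibrated pointwise, provided its members are trained on random labels along the policy's own rollouts.

These are oracle results. Exact least squares is itself hard for many networks, and the lower bound does not exclude methods that exploit a particular architecture or optimize nonconvex losses of the predictions. We also assume a finite realizable class, independent transitions and known smooth noise, and we do not claim optimal dependence on $B$.

## A Algorithm Details

Let $\mathcal K=\{2^j/n:j=0,1,\dots\}\cap(0,1]$ and $z=\sigma\sqrt{2\log(4/\delta)}$. Every probe uses fresh Gaussian vectors.

**Algorithm 1 (Evaluation).**

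1. Fit $\hat f$ and simulate $m$ rollouts of $\pi_e$.
2. For each $\kappa\in\mathcal K$, start from $W\equiv1$ and probe repeatedly until a probe finds no witness. After a probe that finds a witness $h$, update
$$W_j\leftarrow W_j\Big(1-A_h^{(j)}\Big/\max_{l:W_l>0}A_h^{(l)}\Big).$$
3. Keep the final pair $(\kappa,W)$ with the smallest $\bar{\mathbb E}[1-W]+U_\kappa$.
4. Over $\lambda\in\mathcal K$ and $w\in(\mathbb R^d)^n$ with $|w|\le1$, minimize to accuracy $1/n$
$$\Psi_\lambda(w)=z|w|+\lambda\beta+\max_{h\in\mathcal H}\Big\{\big|\langle w,h\rangle_{\mathcal D}-\bar{\mathbb E}[WRS_h]\big|-\lambda\|h\|_{\mathcal D}^2-\tfrac12\bar{\mathbb E}[WA_h]\Big\}.$$
5. Return
$$\tilde J=\Big(\bar{\mathbb E}[WR]+\sum_{i\le n}\langle w_i,s_i'-\hat f(x_i)\rangle-\Psi_\lambda(w)-U_\kappa-\tfrac1n\Big)_+.$$

Each update in Step 2 zeroes a positive weight, so each level takes at most $m+1$ probes. For either sign of the absolute value, the maximum in Step 4 is a weighted regression. The function $\Psi_\lambda$ is convex and $(z+B\sqrt n)$-Lipschitz, and a maximizing $h$ gives a subgradient. Projected subgradient descent therefore needs $O(n^2(z+B\sqrt n)^2)$ calls for each $\lambda$.

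**The planner.** Add an action *stop*, which ends the rollout with no further reward. The sums $R,A_h,S_h$ include only the steps before stopping. In the real system, a policy that stops may continue arbitrarily, which can only increase its return.

Let $\bar\pi_0$ stop with probability $1/2$ and otherwise follow $\pi_0$. Given a bounded payoff $u$ that is a sum of per-step rewards, the planner returns the policy $\pi^u$ maximizing

$$F_u(\pi)=\hat{\mathbb E}^\pi[u]-\eta\,\mathrm{KL}(\hat{\mathbb P}^\pi\|\hat{\mathbb P}^{\bar\pi_0}).$$

This is the Markov policy given by soft value iteration.

**Algorithm 2 (Learning).** Set $\eta=nT^2B^4$ and $K=\lceil4n\eta T\Omega\rceil$. Record the pair $(\pi_0,0)$. Separately for each $\kappa\in\mathcal K$, put $\lambda=\frac12\sqrt{\kappa/\beta}$ and do the following for $k=1,\dots,K$.

1. Compute $\pi_k=\pi^{u_1+\dots+u_{k-1}}$ and simulate $m$ fresh rollouts of it.
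2. Probe with $W\equiv1$. With one more regression, find $h_0$ minimizing $\lambda\|h\|_{\mathcal D}^2+\bar{\mathbb E}[RS_h+A_h/2]$.
3. If any refit in Step 2, including $h_0$, is a witness $h$, set $u_k=-A_h$.
4. Otherwise set $u_k=R$, and record $\pi_k$ with the value $\bar{\mathbb E}[R]-2\sqrt{\kappa\beta}-U_\kappa-4/n$.

Return the recorded pair with the largest value.

## B Proofs and Derivations

**Proof of Proposition 3.1.** Let $\pi_e$ be uniform on $\{\pm1\}^k$, let the noise be standard Gaussian, and let $R=\mathbf 1\{s_1\le0\}$. The class consists of $0$ and the functions $g_u(a)=(2\langle u,a\rangle/k-1)_+$ for $u\in\{\pm1\}^k$.

By Hoeffding's inequality, $g_u$ is nonzero with probability at most $e^{-k/8}$. The data laws under $g_u$ and $0$ are thus within total variation $2ne^{-k/8}$. Under $g_u$, the interval at $a=u$ contains 1 with probability at least $1-\delta$. Under $f=0$, it therefore contains 1 with probability at least $1-\delta-2ne^{-k/8}$. The adversary can then lower the expected reward at $u$ to $\mathbb P(\epsilon\le-1)<1/6$. Average over $u$ and use $J(\pi_e)=1/2$. ∎

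### B.1 Auxiliary Lemmas

**Lemma B.1 (Expansion of the return).** Fix a policy, possibly with stopping, and let $L$ be the likelihood ratio of its true trajectory law to $\hat{\mathbb P}$. Then $L\ge(1+S_\star-A_\star/2)_+$, and (1) holds. For bounded $h$, we have $\hat{\mathbb E}[S_h^2]\le\hat{\mathbb E}[A_h]$, and the partial sums make $e^{aS_h-a^2A_h/2}$ a supermartingale for every real $a$.

*Proof.* The Lipschitz score gives

$$p(\epsilon-u\mid x)\ge p(\epsilon\mid x)\,e^{\langle u,\psi\rangle-|u|^2/2}.\tag{5}$$

Integration yields $\mathbb E e^{\langle u,\psi\rangle}\le e^{|u|^2/2}$, hence $\mathbb E\psi=0$ and $\mathbb E\langle u,\psi\rangle^2\le|u|^2$. This proves the claims about $S_h$.

Multiplying (5) along the rollout gives $L\ge e^{S_\star-A_\star/2}$. So $Y=L-1-S_\star+A_\star/2$ is nonnegative and has mean $\hat{\mathbb E}[A_\star]/2$. The expression inside the absolute value in (1) equals $\hat{\mathbb E}[RY]-\hat{\mathbb E}[RA_\star]/2$. Both terms lie in $[0,\hat{\mathbb E}[A_\star]/2]$. ∎

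For the analysis, we stop a rollout once it becomes atypical of the real system. Given a policy $\pi$ without stopping, let $L_t$ be the likelihood ratio of its first $t$ transitions. Let $\tau$ be the first $t<T$ with $L_t<1/2$, and $\tau=T$ if there is none. Let $\pi'$ follow $\pi$ and stop at $\tau$. A prime on $R,A_h,S_h$ restricts the sum to $t<\tau$, and a double prime restricts it to $t\ge\tau$.

**Lemma B.2 (Good event).** With probability at least $1-\delta/4$, the following hold throughout either algorithm, for all $h\in\mathcal H$.

- **(G1)** $n\|h^\star\|_\mu^2\le\beta$, $\|h^\star\|_{\mathcal D}^2\le\beta$, and $n\|h\|_\mu^2\le2N(h)$.
- **(G2)** In each batch of rollouts, $\bar{\mathbb E}$ and $\hat{\mathbb E}$ differ by at most $1/n$ on $R$, $A_h$, $RS_h$ and $R(1+S_h-A_h/2)_+$. In Algorithm 1, this also holds for $R'$, $\mathbf 1\{\tau<T\}$, $A_h'$, $R'S_h'$, $(S_h')^2$ and $(|S_h''|-A_h''/2)_+$.
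- **(G3)** In each probe, every draw has $Z_h\le\sqrt{2D\,\bar{\mathbb E}[WA_h]}$, and some draw has $Z_\star\ge\sqrt{q\,\bar{\mathbb E}[WA_\star]}$.

*Proof.* Each individual bound below fails with conditional probability at most $e^{-D}$.

For i.i.d. $Y_i\in[0,b]$, Chernoff's method gives

$$n\mathbb EY\le2\sum_iY_i+2bD,\qquad \sum_iY_i\le2n\mathbb EY+bD.\tag{6}$$

On the first half of the data, for fixed $\Delta=g-f$, sub-Gaussianity gives $\sum\langle\Delta(x_i),\epsilon_i\rangle\le\frac14\sum|\Delta(x_i)|^2+2\sigma^2D$. For $g=\hat f$, optimality gives $\sum|\Delta(x_i)|^2\le2\sum\langle\Delta(x_i),\epsilon_i\rangle$, so this sum of squares is at most $8\sigma^2D$. Applying (6) on the first half gives $n\|h^\star\|_\mu^2\le18B^2D$. Applying it on the second half gives the rest of (G1).

By Lemma B.1, $S_h$ and $S_h'$ are sub-Gaussian with variance proxy $TB^2$. Every variable in (G2) thus has sub-exponential norm $O(TB^2)$. Bernstein's inequality and the choice of $m$ give (G2).

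Given the past, $Z_h$ is a centered Gaussian with variance $\bar{\mathbb E}[WA_h]$. A standard Gaussian exceeds $\sqrt{2D}$ with probability at most $e^{-D}$, and exceeds $\sqrt q$ with probability at least $e^{-q}/4$. This gives (G3).

There are at most $e^q|\mathcal F|(nTB\Omega D)^{O(1)}$ individual bounds. Since $q\le D/2$, a union bound finishes the proof when $c_0$ is large. ∎

We work on this event for the remainder of Sections B.1–B.3.

**Proof of Lemma 3.2.** Take the favorable draw in (G3), and let $h$ be its solution of (2). Since $h$ is not a witness,

$$\gamma Z_\star-N(h^\star)-\tfrac1T\bar{\mathbb E}[WA_\star]\le\gamma Z_h-N(h)\le\gamma\sqrt{2D\kappa N(h)}-N(h)\le\tfrac12\gamma^2D\kappa=\beta.$$

We have $N(h^\star)\le2\beta$ and $\bar{\mathbb E}[WA_\star]/T\le B^2\le\beta$. Hence $\gamma\sqrt{q\,\bar{\mathbb E}[WA_\star]}\le4\beta$, which is the claim. ∎

**Lemma B.3 (Coverage transfers to stopped rollouts).** Let $C\ge C_{\mathcal F}(\pi)$ and $\alpha=CT\beta/n$.

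1. For $v\ge0$, $\hat{\mathbb E}\sum_{t<\tau}v(x_t)\le2T\int v\,d\rho^\pi$. In particular, $\hat{\mathbb E}[A_h']\le4CTN(h)/n$ for $h\in\mathcal H$, and $\hat{\mathbb E}[A_\star']\le2\alpha$.
2. $\hat{\mathbb P}(\tau<T)\le6\alpha$.
3. $J(\pi)\le\hat{\mathbb E}[R'(1+S_\star')]+4\alpha\le\hat{\mathbb E}[R']+\sqrt{2\alpha}+4\alpha$.

*Proof.* Part 1 follows from $\mathbf 1\{t<\tau\}\le2L_t$ and (G1).

Let $\mathbb P$ be the true trajectory law. By (5) and the chain rule, $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le T\|h^\star\|_{\rho^\pi}^2/2\le\alpha/2$. Since $L_\tau<1/2$ on $\{\tau<T\}$, we have $\mathbb P(\tau<T)\le\hat{\mathbb P}(\tau<T)/2$. Therefore

$$(1-2^{-1/2})^2\,\hat{\mathbb P}(\tau<T)\le\int\Big(\sqrt{d\mathbb P}-\sqrt{d\hat{\mathbb P}}\Big)^2\le\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le\alpha/2.$$

This proves Part 2 and shows that $J(\pi)\le J(\pi')+3\alpha$. Part 3 follows from (1) for $\pi'$, Part 1 and Cauchy–Schwarz. ∎

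### B.2 Proof of Theorem 3.3

The number of calls was bounded in Appendix A.

**Validity.** The weights $w$ do not depend on the next states in the second half of the data. With probability at least $1-\delta/2$, we therefore have $|\sum_i\langle w_i,\epsilon_i\rangle|\le z|w|$. Taking $h=h^\star$ in the definition of $\Psi$, and using (G1) and Lemma 3.2, gives

$$\Big|\sum_i\langle w_i,s_i'-\hat f(x_i)\rangle-\bar{\mathbb E}[WRS_\star]\Big|\le\Psi_\lambda(w)+U_\kappa/2.\tag{7}$$

By Lemma B.1 and (G2),

$$J(\pi_e)\ge\bar{\mathbb E}\big[R(1+S_\star-A_\star/2)_+\big]-\tfrac1n\ge\bar{\mathbb E}[WR]+\bar{\mathbb E}[WRS_\star]-U_\kappa/2-\tfrac1n.$$

The weights enter only through a pointwise inequality, so their dependence on the rollouts is harmless. Together with (7), this proves $\tilde J\le J(\pi_e)$.

**The filter discards little.** Let $C$ be either coverage coefficient, and write $\mathcal E=\mathcal E(C)$. Both $\alpha$ and $1/n$ are $O(\mathcal E)$. Since the gap is at most 1, we may assume that $\mathcal E$ is below a small absolute constant. All grid points used below then exist.

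Consider $\kappa\in\mathcal K\cap[10CT/n,20CT/n]$. For any witness $h$, the rollouts with $\tau=T$ contribute at most

$$\bar{\mathbb E}[A_h']\le4CTN(h)/n+1/n\le\kappa N(h)/2$$

to $\bar{\mathbb E}[WA_h]>\kappa N(h)$. An update removes weight in proportion to $W_jA_h^{(j)}$. At least half of the removed weight thus comes from rollouts with $\tau<T$. By Lemma B.3 and (G2), $\bar{\mathbb E}[1-W]\le12\alpha+2/n$. Also $U_\kappa\lesssim\mathcal E$. The pair selected in Step 3 therefore satisfies

$$\bar{\mathbb E}[1-W]+U_\kappa\lesssim\mathcal E.$$

**Comparison with stopped rollouts.** For the selected weights, $|WR-R'|\le(1-W)+\mathbf 1\{\tau<T\}$, so $\bar{\mathbb E}|WR-R'|\lesssim\mathcal E$. We also have $|WR-R'|\le1$ and $WRS_h-R'S_h'=(WR-R')S_h'+WRS_h''$. Hence

$$|WRS_h-R'S_h'|\le\tfrac12|WR-R'|+\tfrac12(S_h')^2+\tfrac12WA_h+(|S_h''|-A_h''/2)_+.$$

The last term is at most $\mathbf 1\{\tau<T\}\sum_\pm e^{\pm S_h''-A_h''/2}$. Conditioning at time $\tau$ bounds its mean by $12\alpha$. Put $\ell(h)=\hat{\mathbb E}[R'S_h']$. By (G2) and Lemmas B.1 and B.3, for all $h\in\mathcal H$,

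$$\big|\bar{\mathbb E}[WRS_h]-\ell(h)\big|\le\tfrac12\bar{\mathbb E}[WA_h]+2CTN(h)/n+O(\mathcal E).\tag{8}$$

For $h=h^\star$, the right side is $O(\mathcal E)$. Part 3 of Lemma B.3 now gives $J(\pi_e)\le\bar{\mathbb E}[WR(1+S_\star)]+O(\mathcal E)$. By (7),

$$J(\pi_e)-\tilde J\le2\min_{\lambda,w}\Psi_\lambda(w)+O(\mathcal E).$$

Moreover, (8) shows that every candidate pair satisfies

$$\Psi_\lambda(w)\le z|w|+2\lambda\beta+\max_h\Big\{|\langle w,h\rangle_{\mathcal D}-\ell(h)|-\big(\lambda-\tfrac{2CT}n\big)N(h)\Big\}+O(\mathcal E).\tag{9}$$

It remains to exhibit good candidates.

**Proof of (4).** Take $w=0$, and let $\lambda$ be the smallest grid point above $2CT/n+\sqrt{CT/(n\beta)}$. Since $|\ell(h)|\le2\sqrt{CTN(h)/n}$, the maximum in (9) is at most $\sqrt\alpha$. Thus $\Psi_\lambda(0)\lesssim\sqrt\alpha+\mathcal E$.

**Proof of (3).** Let $C=C_\infty(\pi_e)$. The functional $\ell$ is defined on all bounded measurable $h$, and depends only on the first half of the data. Lemma B.1 and Part 1 of Lemma B.3 give

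$$|\ell(h)|\le\sqrt{2CT}\,\|h\|_\mu,\qquad |\ell(h)|\le\hat{\mathbb E}\sum_{t<\tau}|h(x_t)|\le2CT\int|h|\,d\mu.$$

By the Riesz representation theorem, $\ell(h)=\int\langle\omega,h\rangle\,d\mu$ for some $\omega$ with $\|\omega\|_\mu^2\le2CT$ and $|\omega|\le2CT$.

Take $w_i=\omega(x_i)/n$. By (6) and Bernstein's inequality, outside a further event of probability at most $(|\mathcal F|+1)e^{-D}\le\delta/4$,

$$|w|^2\le\frac{4CT}n+\frac{4C^2T^2D}{n^2},\qquad |\langle w,h\rangle_{\mathcal D}-\ell(h)|\lesssim CT\Big(\|h\|_\mu\sqrt{\frac Dn}+\frac{BD}n\Big)\lesssim\frac{CT}nN(h)$$

for all $h\in\mathcal H$. In particular, $|w|\le1$.

Choose a grid point $\lambda$ of order $CT/n$, large enough to make the maximum in (9) nonpositive. Since $z\le B\sqrt D$, we obtain $\Psi_\lambda(w)\le2z\sqrt{CT/n}+O(\mathcal E)$. The three failure probabilities sum to at most $\delta$. ∎

### B.3 Proof of Theorem 3.4

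There are $K|\mathcal K|$ rounds, which gives the stated number of calls.

**Validity.** Consider a recorded policy $\pi_k$. Since $h_0$ is not a witness, $\hat{\mathbb E}[A_{h_0}]\le2\kappa N(h_0)$. Optimality of $h_0$, (G2) and Lemma B.1 give

$$\lambda N(h^\star)+\bar{\mathbb E}[RS_\star+A_\star/2]\ge\lambda N(h_0)-\sqrt{2\kappa N(h_0)}-\tfrac1n\ge-\tfrac{\kappa}{2\lambda}-\tfrac1n.$$

As $N(h^\star)\le2\beta$, we get $\bar{\mathbb E}[RS_\star+A_\star/2]\ge-2\sqrt{\kappa\beta}-1/n$. By (1), (G2) and Lemma 3.2,

$$J(\pi_k)\ge\bar{\mathbb E}[R]+\bar{\mathbb E}[RS_\star+A_\star/2]-\bar{\mathbb E}[A_\star]-\tfrac3n\ge\bar{\mathbb E}[R]-2\sqrt{\kappa\beta}-U_\kappa-\tfrac4n.$$

**Regret of the planner.** For a payoff $u$, define soft values backwards from $V_T=0$. Let $Y_t(x)$ be the expected one-step payoff plus $V_{t+1}$, with $Y_t=0$ for stopping, and let $V_t=\eta\log\int e^{Y_t/\eta}\,d\bar\pi_0$. The policy $\pi^u$ has density $e^{(Y_t-V_t)/\eta}$ with respect to $\bar\pi_0$. Under any policy $\pi$, the expectation of $\sum_t(Y_t-V_t)$ telescopes to $\hat{\mathbb E}^\pi[u]-\mathbb EV_0$. Consequently,

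$$F_u(\pi)=F_u(\pi^u)-\eta\,\mathrm{KL}(\hat{\mathbb P}^\pi\|\hat{\mathbb P}^{\pi^u}).$$

Let $\Phi_k=\max_\pi F_{u_1+\dots+u_k}(\pi)$, so $\Phi_0=0$. Each $u_k$ takes values in an interval of length $TB^2$. The identity above and Pinsker's inequality give

$$\Phi_k\le\Phi_{k-1}+\hat{\mathbb E}^{\pi_k}[u_k]+\sup_{y\ge0}\big(TB^2\sqrt{y/2}-\eta y\big)=\Phi_{k-1}+\hat{\mathbb E}^{\pi_k}[u_k]+\tfrac1{8n}.$$

For $\pi\in\Pi_\Omega$, the chain rule bounds the divergence of $\hat{\mathbb P}^{\pi'}$ from $\hat{\mathbb P}^{\bar\pi_0}$ by $T(\Omega+\log2)\le2T\Omega$. Hence

$$\sum_{k\le K}\big(\hat{\mathbb E}^{\pi'}[u_k]-\hat{\mathbb E}^{\pi_k}[u_k]\big)\le2\eta T\Omega+\frac K{8n}<\frac Kn.\tag{10}$$

**Some recorded policy is good.** Let $C=C_{\mathcal F}(\pi)$. As before, we may assume that $\mathcal E(C)$ is small. Take $\kappa\in\mathcal K\cap[10CT/n,20CT/n]$. In a round with a witness $h$, Lemma B.3 shows that the summand in (10) is at least

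$$\kappa N(h)-1/n-4CTN(h)/n\ge1/n.$$

Some round without a witness must therefore have a summand below $1/n$. In that round, Part 3 of Lemma B.3 gives

$$\hat{\mathbb E}^{\pi_k}[R]\ge J(\pi)-\sqrt{2\alpha}-4\alpha-1/n.$$

The recorded value is thus at least $J(\pi)-O(\sqrt\alpha+\mathcal E(C))$. The good event does not depend on $\pi$, so this holds for all comparators at once. ∎

### B.4 Proof of Theorem 4.1

The key step compares a wide Gaussian with a narrow one on convex sets, with no dependence on dimension.

**Lemma B.4 (Decoys reach every likely convex set).** Let $G\sim\mathcal N(0,\nu I)$ and $u\sim\mathcal N(\bar u,\Sigma)$, with $\nu I\preceq\Sigma\preceq\theta I$. If $\mathcal V$ is convex and $\mathbb P(u\in\mathcal V)\ge\zeta>0$, then

$$\log\frac1{\mathbb P(G\in\mathcal V)}\le\frac{2|\bar u|^2}\nu+\Big(2+\frac{4\theta}\nu\Big)\log\frac1\zeta.$$

*Proof.* In distribution, $u=\bar u+G+Y$, where $Y$ is an independent centered Gaussian with covariance at most $\theta I$. The function $\chi(y)=\mathbb P(\bar u+G+y\in\mathcal V)$ is smooth and positive. It is log-concave, because convolutions of log-concave functions are log-concave (Prékopa, 1973).

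Let $y_0$ maximize $\log\chi(y)-|y|^2/(2\theta)$. Then $\nabla\log\chi(y_0)=y_0/\theta$, and the tangent bound gives

$$\zeta\le\mathbb E\chi(Y)\le\chi(y_0)\,\mathbb Ee^{\langle y_0,Y-y_0\rangle/\theta}\le\chi(y_0)e^{-|y_0|^2/(2\theta)}.$$

So $\chi(y_0)\ge\zeta$ and $|y_0|^2\le2\theta\log(1/\zeta)$. Cauchy–Schwarz applied to the likelihood ratio of a Gaussian shift gives $\chi(y_0)^2\le\mathbb P(G\in\mathcal V)e^{|\bar u+y_0|^2/\nu}$. Combining these inequalities proves the lemma. ∎

**The MDPs.** Start at $s_0=0$ with a context $o$ uniform on $[M]$. The first action $a\in\{1,2\}$ selects the *cell* $(o,a)$. The tag stores the time, the context and, once chosen, the cell. Later actions have no effect, and we take them to be uniform in all policies that we construct. A vector $u\in[-1,1]^{2M}$ defines the dynamics

$$s_{t+1}=s_t+u(o,a)/\sqrt T+\epsilon_t.$$

The only reward is $\varphi(s_T/\sqrt T)$, for a function $\varphi$ chosen below, and $s_T/\sqrt T\sim\mathcal N(u(o,a),1)$. Predictions are affine in $u$, so every oracle query is a convex function of $u$.

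The data distribution is specified by a law on cells. With probability $1-6/C$, it returns a dummy input at which all models agree. Otherwise it draws a cell from this law, a uniform time $t$, a position from $\mathcal N(0,2t)$ and, if $t\ge1$, a uniform action. The inputs carry no information about $u$. Each non-dummy transition reveals $u(o,a)/\sqrt T+\epsilon$.

For $1\le t\le T$ and $|v|\le1$, the density ratio of $\mathcal N(tv/\sqrt T,t)$ to $\mathcal N(0,2t)$ is at most $\sqrt{2e}<3$. A policy whose cell law is at most twice that of the data therefore has $C_\infty\le C$.

It suffices to prove each of the two summands in (a) and (b) separately.

**Two scenarios.** Let $c_1=10^{-5}$, and choose $c$ small enough that $\log Q\le c_1D_0/4$. Set

$$M=10^7n^2,\qquad \theta=\min\Big\{\frac{c_1^2CTD_0^2}{n\log Q},\frac{c_1}{\log n}\Big\},\qquad \nu=\frac{\theta\log Q}{c_1D_0}.$$

Then $\theta\ge c_1^2\theta_0$, $\nu\le\theta/4$ and $\nu\le c_1CTD_0/n$. The true vector $u$ is drawn with independent centered Gaussian coordinates, in one of two ways.

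- *Scenario I.* Every coordinate has variance $2\nu$. The data are uniform over all cells.
- *Scenario II.* First draw independent uniform $b(o)\in\{1,2\}$. The cells $(o,b(o))$ have variance $2\nu$, and the other cells have variance $\theta$. The data are uniform over the cells $(o,b(o))$.

A context repeats in the data with probability at most $2n^2/M<0.01$. Conditional on no repetition, the data have the same law in both scenarios. Also, $u\notin[-1,1]^{2M}$ with probability at most $4Me^{-1/(2\theta)}<0.01$.

Independently, draw $H=\lfloor e^{D_0}\rfloor-2$ decoys $G_j\sim\mathcal N(0,\nu I)$. Let $\mathcal F_0$ consist of $0$ and the decoys in $[-1,1]^{2M}$. Put $\mathcal F=\mathcal F_0\cup\{u\}$. The oracle breaks ties in a fixed order, with $u$ last.

**The oracle does not reveal the truth.** Define the *ghost run* by giving the algorithm the real data but answering its queries from $\mathcal F_0$. For its $k$-th query, let $\mathcal V_k$ be the set of points of $[-1,1]^{2M}$ with strictly smaller loss than the answer. This set is convex and contains no decoy. If $u$ lies in the cube and in no $\mathcal V_k$, the real and ghost runs coincide.

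Fix the data and the algorithm's randomness. For a fixed sequence of $k$ answer indices, $\mathcal V_k$ depends on at most $Q$ decoys, and the others are independent of it. A union bound over such sequences shows that the probability that some $\mathcal V_k$ has $\mathcal N(0,\nu I)$-measure at least $e^{-D_0/2}$ is at most

$$Q(H+1)^Q\exp\big(-(H-Q)e^{-D_0/2}\big)<0.01.$$

Here we used $Q\le e^{D_0/4}$ and $D_0\ge4\log2/c_1$.

Now condition on data without repeated contexts, and also on $b$ in Scenario II. The vector $u$ is then independent of the ghost run. It is Gaussian with independent coordinates, and their variances lie in $[\nu,\theta]$, because an observed coordinate has variance $2\nu/(1+2\nu/T)$.

The posterior mean of an observed coordinate has second moment at most $4\nu^2/T$, and on average there are $12n/C$ observations. By Markov's inequality, outside an event of probability $0.01$, the posterior mean $\bar u$ satisfies

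$$2|\bar u|^2/\nu\le9600\,n\nu/(CT)\le D_0/4.$$

For $\zeta=1/(100Q)$, we have $(2+4\theta/\nu)\log(1/\zeta)\le36c_1D_0\le D_0/4$. By Lemma B.4, each $\mathcal V_k$ therefore has posterior probability below $\zeta$, and their union has posterior probability below $0.01$.

Adding the five exceptional probabilities, in either scenario,

$$\mathbb P(\text{the draw is an instance and the two runs coincide})\ge0.95.\tag{11}$$

**Consequence for evaluation.** Take $\varphi(y)=e^{-y^2/2}$ and let $\pi_e$ be uniform. A cell with coordinate $y$ has value $v(y)=2^{-1/2}e^{-y^2/4}$. We have $0\le v(0)-v(y)\le y^2/4$, and the mean of $v$ under $\mathcal N(0,t)$ is $(2+t)^{-1/2}$. Put

$$v_0=(2+2\nu)^{-1/2},\qquad \Gamma=v_0-(2+\theta)^{-1/2}\ge\theta/21.$$

The return $J(\pi_e)$ has mean $v_0$ in Scenario I and $v_0-\Gamma/2$ in Scenario II. Its variance is at most $\theta^2/M$. By Chebyshev's inequality, it is within $\Gamma/8$ of its mean with probability at least $0.99$.

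In Scenario II, validity and (11) force the ghost output to be at most $v_0-3\Gamma/8$ with probability at least $0.84$. The data laws are within total variation $0.01$, so this also holds in Scenario I with probability at least $0.83$.

Applying (11) again, with probability at least $0.77$, Scenario I produces an instance and a real gap of at least $\Gamma/4$. All its instances have $C_\infty(\pi_e)\le C$. Averaging gives a fixed instance on which the gap is at least $\Gamma/4$ with probability at least $3/4$.

**Consequence for learning.** In Scenario II, let $\pi$ choose $b(o)$. Then $C_\infty(\pi)\le C$ on every instance. For the ghost output $\hat\pi$,

$$J(\pi)-J(\hat\pi)=\frac1M\sum_o\hat\pi\big(3-b(o)\mid o\big)\Big[v\big(u(o,b(o))\big)-v\big(u(o,3-b(o))\big)\Big].$$

Given the data and the ghost run, the summands for unobserved contexts are independent, with mean $\Gamma/2$ and second moment at most $\theta^2$. At most $2n$ contexts are observed. Each of their summands is at least $-u(o,b(o))^2/4$, so their negative parts have total expectation at most $n\nu$.

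Chebyshev's and Markov's inequalities show that the loss is at least $\Gamma/4$ with probability at least $0.98$. By (11) and averaging, the expected positive part of the real loss is at least $\Gamma/5$ on some instance.

**The square-root terms.** These hold even when $\mathcal F$ is known. Take $\varphi(y)=\mathbf 1\{y>0\}$ and data uniform over cells.

For (a), let $M=1$ and $\Delta=\min\{1,\sqrt{CT/n}\}/20$, and let the class consist of $u\equiv0$ and $u\equiv-\Delta$. The data laws have KL divergence $6n\Delta^2/(CT)$, hence total variation below $0.1$. The returns differ by at least $\Delta/5$. Validity under $u\equiv-\Delta$ forces a gap of at least $\Delta/5$ under $u\equiv0$, with probability at least $0.8$.

For (b), let $M=\lfloor D_0\rfloor$ and $\Delta=\min\{1,\sqrt{CTM/n}\}/20$. Use the $2^M$ vectors with $u(o,1)=-u(o,2)=\pm\Delta$. The optimal policy has $C_\infty\le C$. Flipping one sign changes the data law by KL divergence $24n\Delta^2/(CTM)$, hence by total variation below $0.2$. Under uniform signs, any learner therefore chooses the wrong action in each context with probability at least $0.4$. Each mistake costs at least $\Delta/3$. ∎

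**Proof of Corollary 4.2.** The lower bounds are Theorem 4.1. For the upper bounds, run Algorithm 1 with $\delta=0.1$ and Algorithm 2 with $\delta=1/n$, uniform $\pi_0$ and $\Omega=1$. Use $e^{D_0}$ in place of $|\mathcal F|$ in the definition of $D$.

The hypotheses give $\log(nT)\lesssim D_0\lesssim n$, so $D$ is of order $D_0$. Take $q=\frac12\log Q$, which lies in $[1,D/2]$. For large $c'$, the polynomial factor in the number of calls is at most $\sqrt Q$, so both algorithms make at most $Q$ calls. Inequality (3) and Theorem 3.4 give the claimed rates. ∎
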